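# The Exact Cost of Long Treatment Histories in Marginal Structural Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A marginal structural model (MSM) describes the mean outcomes of all $2^k$ treatment sequences of length $k$ with a few parameters. We determine how many subjects are needed to fit one. First, we characterize the finite-sample minimax risk of every linear MSM within a factor of 12. Then we evaluate it when the propensities lie in $[\delta,1-\delta]$. The required sample size is $(4\delta(1-\delta))^{-k/2+o(k)}$, whether the model has one parameter or all interactions of order $o(k)$. This is the square root of the size suggested by the semiparametric efficiency bound. Next, we find the exact exponent for each process whose propensities forget the distant past, and attain it without a model for the covariates and with an estimated policy. The optimal weights have a geometric mean of the propensities in the numerator. The usual stabilized weights can need exponentially more subjects, however they are truncated. Finally, we obtain a sharp limit on the history length in a low-rank tensor model of heterogeneous effects.

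## 1 Introduction

Many causal questions concern a treatment that is given repeatedly. Consider a clinic that decides each month whether to prescribe a drug, based on a blood test that responds to earlier prescriptions and also predicts survival. Or consider a health application that decides each day whether to send a reminder, based on recent activity. In both cases we want the effect of a long course of treatment, and the variables that drive the decisions are time-varying confounders.

The standard tool is the *marginal structural model* of Robins [1, 2], fitted by inverse probability weighting. Each weight is a product over $k$ periods, and the weights become unstable as $k$ grows. Mandal and Parkes [3] set out to make MSMs handle heterogeneous subjects and long intervals by modeling the potential outcomes as a low-rank tensor. They allow only logarithmically long histories, and attribute this limit to the number of missing entries.

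Two basic questions remain. How long a history can *any* estimator handle, once a parsimonious MSM ties the missing outcomes together? And do the weights in common use reach this limit? We answer both.

**Contributions**:

1. For every linear MSM, horizon and sample size, the minimax risk equals the value of an explicit convex program within a factor of 12. A truncated weighting estimator attains it (Theorem 1).

2. Under positivity with constant $\delta$, we find the leading and second terms of the logarithm of the minimax sample size (Theorem 2). For $\delta=0.1$, ignoring subexponential factors, one needs $10^k$ subjects without a model. With an MSM, the efficiency bound suggests $2.78^k$. The true answer is $1.67^k$.

3. For each process with a forgetting property, including processes with feedback from treatments to covariates, the sample size is $e^{o(k)}/Z$, where
$$Z=\sum_{a}\exp\Big(\mathrm E^a\sum_{t=1}^k\log \pi_t(a_t\mid H_t)\Big).$$
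Here $\pi_t$ is the propensity and $\mathrm E^a$ is expectation under the intervention $a$. The lower bound holds even if the process is known. Our estimator knows neither the covariate law nor the exact policy (Theorem 3).

4. Weighted least squares with stabilized weights can fail at sample sizes exponentially larger than this, at every truncation level (Theorem 4).

5. For a low-rank tensor MSM with $N$ subjects, $T$ periods and interactions of bounded order, we find the sharp threshold on $k$ and reach it in polynomial time (Theorem 5).

### 1.1 Related Work

Robins [1] developed the semiparametric theory of MSMs, which holds $k$ fixed as the sample grows. Cole and Hernán [4] discuss truncating the weights and checking that they average to one. Our algorithm turns that check into an objective. Balancing methods [5, 6] also aim at more stable weights, while incremental interventions [7] change the estimand. These works do not give the minimax dependence on $k$. Robins and Ritov [8] argued that the usual asymptotics can mislead in high dimensions, and our results are a quantitative instance.

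Exponential dependence on the horizon is well known in off-policy evaluation [9, 10]. Finite-sample minimax results for bandits appear in [11, 12]. In these problems the target policy is fixed, and no model links it to other policies. An MSM lets the analyst learn from whichever treatment sequences are cheapest and then extrapolate, so a lower bound must defeat all such choices at once. Kramer, Kennedy and Opper [13] give minimax bounds for high-dimensional treatments, including linear MSMs for treatment vectors. Their concern is the dimension of the treatment, whereas our lower bounds hold with a single unknown parameter.

The closest idea to ours is due to Chatterjee and Diaconis [14]. They showed that the sample size of importance sampling between two given laws is governed by Kullback–Leibler divergence rather than by variance. We prove lower bounds for all estimators, and we identify and learn the best law to reweight to. The duality in Theorem 1 follows the approach of Donoho and Liu [15] and Juditsky and Nemirovski [16]. The truncation bounds follow [17, 18]. For a single period, $\log(1/Z)$ is the *umlaut information* of [19], where the geometric mean also appears as the optimizer. To our knowledge, the exact horizon exponent of MSMs was not known.

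## 2 Model

We observe $n$ independent copies of $(L_1,A_1,\dots,L_k,A_k,Y)$. The treatment $A_t$ lies in $\{-1,1\}$, the covariate $L_t$ lies in any standard Borel space, and $Y\in[-1,1]$. Write $A=A_{1:k}$, $X=(L_{1:k},A)$ and $H_t=(L_{1:t},A_{1:t-1})$.

A *design* consists of the conditional laws of the covariates and a policy $\pi_t(\cdot\mid H_t)$. Both may depend on the whole past. Let
$$\Pi=\prod_{t=1}^k\pi_t(A_t\mid H_t).$$
We write $P$ for the observed law, and $P^a$ for the law obtained when the policy is replaced by the fixed sequence $a$. For a distribution $g$ on sequences, let $P^g=\sum_a g(a)P^a$. Then
$$\frac{dP^g}{dP}=\frac{g(A)}{\Pi},\qquad \mathrm E[f]=\sum_a \mathrm E^a[\Pi f].\tag{1}$$

### 2.1 Sequentially Randomized Experiment

We make the usual identifying assumptions on the potential outcomes $Y(a)$.

1. *Consistency*: $Y=Y(A)$.
2. *Sequential Ignorability*: given $H_t$, the treatment $A_t$ is independent of the potential outcomes.
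3. *Positivity*: $\delta\le\pi_t(1\mid H_t)\le1-\delta$, for a fixed $\delta\in(0,1/2)$.

With $h(X)=\mathrm E[Y\mid X]$, these give $\mu(a):=\mathrm E[Y(a)]=\mathrm E^a[h]$. We write $\mu_h$ to show the dependence on $h$. Every $h$ with $|h|\le1$ arises from such an experiment, by drawing $Y\in\{-1,1\}$ with mean $h(X)$. Two constants recur:
$$\kappa=\tfrac12\log\frac1{4\delta(1-\delta)},\qquad \sigma=\tfrac12\log\frac{1-\delta}{\delta}.$$
They satisfy $\cosh\sigma=e^\kappa$ and $\tanh\sigma=1-2\delta$.

### 2.2 Marginal Structural Models

An MSM is the assumption that $\mu$ belongs to a known set $\mathcal M$ of functions on $\{-1,1\}^k$. It places no other restriction on $h$. The MSM is *linear* if $\mathcal M$ is a linear space. Interactions of order at most $D$ correspond to polynomials of degree at most $D$. For example, the cumulative dose model $\mu(a)=\beta_0+\beta_1\sum_t a_t$ has $D=1$.

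The classical estimator is least squares with weights $g(A)/\Pi$. We call $g$ the *numerator*. Unstabilized weights take $g$ uniform, and stabilized weights take $g$ to be the marginal law of $A$.

### 2.3 Quantities to Estimate

We estimate either all of $\mu$ in the supremum norm, or a linear functional $\psi(\mu)$, such as the mean $\mu(1,\dots,1)$ under sustained treatment. For a class $\mathcal Q$ of designs, define
$$R_n=\inf_{\hat\psi}\ \sup\ \mathrm E|\hat\psi-\psi(\mu)|,\qquad n^*(\varepsilon)=\min\{n:R_n\le\varepsilon\}.$$
The supremum is over designs in $\mathcal Q$ and outcome laws with $\mu\in\mathcal M$. The estimator sees the data and the policy. Section 3.3 relaxes knowledge of the policy. Degree and accuracy enter our bounds through
$$\ell=\log\frac1\varepsilon+\frac D2\log\frac kD .$$

## 3 Estimation

### 3.1 Minimax Risk

Let $\mathcal M$ be linear. A vector $c$ *represents* $\psi$ if $\sum_a c(a)v(a)=\psi(v)$ for all $v\in\mathcal M$. Let $\Phi(u)=u^2$ for $|u|\le1$ and $\Phi(u)=2|u|-1$ otherwise. Define
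$$\omega_n=\inf_{\substack{c\text{ represents }\psi\\ \tau>0}}\ \sup_{\mathcal Q}\ \frac\tau2\left(\frac1n+\mathrm E\,\Phi\Big(\frac{c(A)}{\tau\Pi}\Big)\right).\tag{2}$$
The objective is jointly convex in $(c,\tau)$. To *mix* two designs, we add a coin to $L_1$ and follow the design that it selects.

**Theorem 1.** *Let $\mathcal Q$ be a single design or a class closed under mixing. For every linear MSM, linear functional $\psi$, and all $k$ and $n$,*
$$\omega_n/6\le R_n\le2\omega_n .$$
*The lower bound holds even if the design is revealed to the estimator.*

The upper bound comes from averaging $Y\cdot c(A)/\Pi$ with the weight clipped to $[-\tau,\tau]$. So, in the minimax sense, no method improves on truncated weighting by more than a constant factor, provided the numerator and threshold are chosen well. The proof is in Appendix A.

### 3.2 Dependence on the Horizon

For $x\in[0,1]$ let $I(x)=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x)$, and put
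$$G(\theta)=\max\{\sigma x-I(x)+2\theta:\ 0\le x\le 1,\ I(x)\le\theta\}.$$

**Theorem 2.** *Let $\mathcal Q$ contain all designs that satisfy positivity. Let $k\to\infty$, with $1\le D=o(k)$ and $0<\varepsilon\le1/21$. Let $\mathcal M$ be any linear space of polynomials of degree at most $D$ that contains $(\sum_ta_t)^D$, and let $\psi(\mu)=\mu(1,\dots,1)$. Then*
$$\log n^*(\varepsilon)=\kappa k+(1+o(1))\,k\,G(\ell/k).$$
*In particular:*

- *If $\log(1/\varepsilon)=o(k)$, then $\log n^*(\varepsilon)=\kappa k+(\sigma+o(1))\sqrt{2k\ell}$.*
- *If $\varepsilon\le e^{-kI(1-2\delta)}$, then $\log n^*(\varepsilon)=(1+o(1))\big(2\kappa k+2\log(1/\varepsilon)\big)$.*

The proof is in Appendix B. The lower bound places the whole treatment effect on trajectories that are rare under the policy, but have enough probability under every fixed treatment sequence.

To compare with efficiency theory, take $v=(\sum_ta_t/k)^D$ and binary outcomes with mean $h=\vartheta\,v(A)/(\Pi\,\mathrm E^A[1/\Pi])$, for small $\vartheta$. Then $\mu=\vartheta v$. By (1), the Fisher information at $\vartheta=0$ is
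$$\sum_a \frac{v(a)^2}{\mathrm E^a[1/\Pi]}\le\sum_a\frac1{\mathrm E^a[1/\Pi]}.\tag{3}$$
Consider the *coin design*, where the $L_t$ are independent fair signs and $A_t=L_t$ with probability $\delta$. There the right side of (3) is $e^{-2\kappa k}$, so the efficiency bound on the variance is at least $e^{2\kappa k}/n$. Theorem 2 shows that $e^{\kappa k+o(k)}$ subjects already suffice for any fixed accuracy. The efficiency bound gives the correct exponent only at exponentially small errors.

### 3.3 The Exponent of a Given Design

A particular study can be much easier than the worst case. Define
$$F(a)=\mathrm E^a\log(1/\Pi),\qquad Z=\sum_ae^{-F(a)},\qquad g^*(a)=e^{-F(a)}/Z .$$
By (1), every numerator $g$ satisfies
$$\mathrm{KL}(P^g\,\|\,P)=\log(1/Z)+\mathrm{KL}(g\,\|\,g^*).\tag{4}$$
Thus $g^*(a)$, the normalized *geometric* mean of $\Pi$ under $P^a$, minimizes the divergence. The stabilized numerator is the *arithmetic* mean $\mathrm E^a\Pi$. The normalized *harmonic* mean minimizes the variance of the weights.

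Write $\lambda_t=\log(1/\pi_t(A_t\mid H_t))$, which lies in $[0,B]$ with $B=\log(1/\delta)$. Histories and treatments with nonpositive indices are empty. We make three assumptions.

**A.1** *Link Function*: $\mathcal M$ is a closed set of functions $\phi\circ v$, where $v$ has degree at most $D\le k/2$ and takes values in a fixed interval. On this interval the known link $\phi$ has values in $[-1,1]$ and satisfies $|x-y|/K\le|\phi(x)-\phi(y)|\le K|x-y|$.

**A.2** *Forgetting*: For some $m\ge1$ and $\beta\ge0$, there are functions $f_t$ with values in $[0,B]$ such that, for all $t$ and $a$,
$$\big|\mathrm E^a[\lambda_t\mid H_{t-m}]-f_t(a_{t-m:t})\big|\le\beta\quad P^a\text{-almost surely}.$$

**A.3** *Estimated Policy*: We have a strictly positive policy $\hat\pi$, independent of the sample, with $\mathrm E\,\mathrm{hel}^2(P,\hat P)\le d/n$. Here $\hat P$ is $P$ with $\pi$ replaced by $\hat\pi$, and $\mathrm{hel}^2(P,\hat P)=\int(\sqrt{dP}-\sqrt{d\hat P})^2$.

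A.1 covers linear models and logistic models with bounded log-odds. A.2 requires no stationarity. For example, suppose the covariates form a controlled Markov chain that contracts uniformly in total variation, and the policy uses a bounded number of recent periods. Then coupling gives A.2 with $\beta$ geometrically small in $m$.

A known policy satisfies A.3 with $d=0$. If $\pi$ lies in a finite class $\mathcal P$, maximum likelihood on $n$ further subjects gives $d=2\log(e|\mathcal P|)$. Indeed, the covariate law cancels from likelihood ratios. By Markov's inequality for the square root of the ratio, a policy at squared distance $u$ is at least as likely as the truth with probability at most $e^{-nu/2}$. A union bound and integration give the claim.

Let $\mathcal G_m$ be the finite set of numerators $g(a)\propto\exp(-\sum_t\tilde f_t(a_{t-m:t}))$, where each $\tilde f_t$ has values in $[0,B]\cap k^{-1}\mathbb Z$.

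> **Algorithm 1: Weighted Least Squares with a Learned Numerator**
>
> **Input:** the data, $\hat\pi$, $m$, and a threshold $\tau$.
>
> 1. For $g\in\mathcal G_m$, set $w_i(g)=\min\{g(A^{(i)})/\hat\Pi^{(i)},\tau\}$, where $\hat\Pi$ is computed from $\hat\pi$.
> 2. Choose $\hat g\in\mathcal G_m$ to maximize $\sum_iw_i(g)$.
> 3. Return $\hat\mu\in\arg\min_{\mu'\in\mathcal M}\sum_iw_i(\hat g)\,(Y^{(i)}-\mu'(A^{(i)}))^2$.

**Theorem 3.** *There are constants $C_1,C$, depending only on $\delta$ and $K$, such that the following holds. Fix a design satisfying A.2. Let $\varepsilon\le1$, $1\le D\le k/2$ and $\ell\le k$, and put $\Delta=C(\beta k+m\sqrt{k\ell})$.*

- *Suppose A.1 and A.3 hold and $n\ge(1+d)e^{\Delta}/Z$. Then Algorithm 1 with $\tau=ne^{-4C_1m\ell}/(1+d)$ satisfies $\mathrm E\|\hat\mu-\mu\|_\infty\le\varepsilon$ for every outcome law with $\mu\in\mathcal M$.*
- *Suppose $n\le e^{-\Delta}/Z$. Let $\mathcal M$ be any MSM containing two functions with values in $[-\frac12,\frac12]$ at supremum distance at least $5\varepsilon$. Then every estimator, even one that knows the design, has $\mathrm E\|\hat\mu-\mu\|_\infty>\varepsilon$ for some outcome law with $\mu\in\mathcal M$.*

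Suppose that $\beta\to0$ as $m\to\infty$, uniformly in $k$, and that $\ell$ and $\log(1+d)$ are $o(k)$. Letting $m$ grow slowly shows that the optimal sample size is $e^{o(k)}/Z$.

The proof is in Appendix C. Its main observation is that truncation only removes mass from $P^g$. So if the truncated weights average to nearly one, they reproduce $P^g$ in total variation. This can be checked from the data, and it lets the algorithm select a numerator without learning the covariate law.

The exponent measures accumulated confounding. With $V(a)=\sum_t\mathrm{Var}^a(\pi_t(1\mid H_t))$, we have
$$\tfrac12\min_aV(a)\le\log(1/Z)\le\tfrac1{2\delta^2}\max_aV(a).$$
To see this, note that $\frac12\mathrm{Var}\,U\le\log \mathrm EU-\mathrm E\log U\le\frac1{2\delta^2}\mathrm{Var}\,U$ for $U\in[\delta,1]$. Apply this to each propensity, and use that $\prod_t\mathrm E^a\pi_t(a_t\mid H_t)$ sums to one over $a$.

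### 3.4 Stabilized Weights

The choice of numerator matters even in the simplest designs. Let the $L_t$ be independent with a common law $q$ of full support on a finite set. Let $\pi_t(\cdot\mid H_t)=\pi(\cdot\mid L_t)$, where $\pi$ is not constant in $L_t$. Then $Z=z^k$ and $g^*=g_*^{\otimes k}$, with $z\,g_*(a)=\prod_l\pi(a\mid l)^{q(l)}$.

**Theorem 4.** *In this design, fix a distribution $g$ of full support on $\{-1,1\}$ and a number $R<\log(1/z)+\mathrm{KL}(g\|g_*)$. Let $n\le e^{Rk}$, and let $\mathcal M$ contain the constants $0$ and $1/2$. There are outcome laws with $\mu\equiv1/2$ such that, with probability tending to one as $k\to\infty$, least squares with weights $\min\{g^{\otimes k}(A)/\Pi,\tau\}$ has*
$$\|\hat\mu-\mu\|_\infty\ge1/2-o(1)\quad\text{for every }\tau\in(0,\infty].$$

Hence every fixed $g\ne g_*$ loses an exponential factor. The proof is in Appendix D.

### 3.5 Low-Rank Tensors

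We now turn to the panel setting of [3]. There are $N$ independent subjects, each followed over periods $2-k,\dots,T$ under a known policy satisfying positivity. Outcomes $Y_{i,t}\in[-1,1]$ are recorded for $t\ge1$. We assume that, given the subject's history before period $t-k+1$, setting the next $k$ treatments to $a$ gives $Y_{i,t}$ the mean $\mathbf T^\star(i,t,a)$. The tensor $\mathbf T^\star$ has rank at most $r$, and degree at most $D$ in $a$. The risk of an estimate is
$$\max_a\ \frac1{NT}\sum_{i,t}\mathrm E\big(\hat{\mathbf T}(i,t,a)-\mathbf T^\star(i,t,a)\big)^2 .$$

**Theorem 5.** *Fix $r,D\ge1$ and $\gamma\in(0,1)$. Let $n_0=\min(N,T)\to\infty$, with $\max(N,T)\le n_0^{O(1)}$.*

- *If $k\le(1-\gamma)\kappa^{-1}\log n_0$, a polynomial-time estimator has worst-case risk tending to zero.*
- *If $k\ge(1+\gamma)\kappa^{-1}\log n_0$, every estimator has worst-case risk at least $1/4-o(1)$.*

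The lower bound uses a rank-one tensor with a known history factor. So confounding alone forces logarithmic histories, even when the history dimension contributes no unknown parameters. The proof is in Appendix E.

## 4 A Numerical Example

Take the design of Section 3.4, with a treatment probability of $0.5$ or $0.01$ according to a fair coin. The table gives the base $e^{\mathrm{KL}(g\|g_*)}/z$ of the exponential sample size. By Theorem 4, each row is a lower bound for that numerator. By Theorem 3, the last row is attainable and optimal.

| Numerator | $g(1)$ | Base |
|---|---|---|
| Uniform (unstabilized) | 0.500 | 2.24 |
| Arithmetic mean (stabilized) | 0.255 | 1.45 |
| Harmonic mean (least variance) | 0.029 | 1.33 |
| Geometric mean | 0.091 | **1.29** |

The variance bound from (3) has base $1.46$. These numbers evaluate formulas and are not simulation results. The subexponential factors can be large at moderate $k$.

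## 5 Conclusion and Future Work

We determined the exponential cost of long histories in marginal structural models, both in the worst case and for each forgetting design. Among models with interactions of order $o(k)$, the exponent depends only on the confounding.

Several questions remain. Step 2 of Algorithm 1 is an exhaustive search, so Theorem 3 is a statistical guarantee, and an efficient version would be valuable. We have the sharp second term only in the worst case. Finally, our lower bounds use the freedom that an MSM leaves in the outcome regression. It would be useful to know the weakest restrictions on that regression that remove the exponential cost.

## A Proof of Theorem 1

Write $W=c(A)/\Pi$. By (1), $\mathrm E[Wh]=\langle c,\mu_h\rangle$ for every bounded $h$.

*Upper bound.* Let $c$ represent $\psi$, and put $\varphi=\mathrm E\,\Phi(W/\tau)$. Average $Y$ times the clipped value of $W$. The bias is at most $\mathrm E(|W|-\tau)_+\le\tau\varphi/2$. The standard deviation is at most $\tau\sqrt{\varphi/n}\le\frac\tau2(\varphi+1/n)$. So the risk is at most twice the objective in (2).

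*Lower bound.* Let $\mathcal C$ be the set of pairs $(\mu_h,u)$, over all designs in $\mathcal Q$ and all $h$ with $|h|\le1$ and $\mathrm Eh^2\le u$. This set is convex. For a single design we average the two functions $h$. For a class closed under mixing we mix the designs and let the coin select $h$.

The set $\mathcal K=\{v:(v,1/n)\in\mathcal C\}$ is convex, symmetric and bounded. Taking $h$ to depend only on $A$ shows that it contains a neighborhood of zero. So its gauge is a norm. By the Hahn–Banach theorem, some $c$ representing $\psi$ satisfies
$$\sup_{v\in\mathcal K}\langle c,v\rangle=\sup_{v\in\mathcal K\cap\mathcal M}\psi(v)=:s .$$
Lemma 1 gives $R_n\ge s/6$. It remains to show that $\omega_n\le s$.

The function $u\mapsto\sup\{\langle c,v\rangle:(v,u)\in\mathcal C\}$ is finite, concave and nondecreasing on $[0,\infty)$. Let $\tau_0/2\ge0$ be a supergradient at $1/n$. Then for every $\tau>\tau_0$, every design in $\mathcal Q$ and every $|h|\le1$,
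$$\mathrm E[Wh]-\frac\tau2\mathrm Eh^2\le s-\frac{\tau_0}{2n}.$$
Take $h$ to be $W/\tau$ clipped to $[-1,1]$. The left side becomes $\frac\tau2\mathrm E\,\Phi(W/\tau)$. Hence $\omega_n\le s+(\tau-\tau_0)/(2n)$. Let $\tau\downarrow\tau_0$. ∎

## B Proof of Theorem 2

We first record properties of $G$. The concave function $\sigma x-I(x)$ has its maximum $\kappa$ at $x=\tanh\sigma$. So the maximizer in $G(\theta)$ is $x_\theta=1-2\delta$ if $\theta\ge I(1-2\delta)$, and otherwise it solves $I(x_\theta)=\theta$. In the first case $G(\theta)=\kappa+2\theta$. In the second $G(\theta)=\sigma x_\theta+\theta$, which is asymptotic to $\sigma\sqrt{2\theta}$ as $\theta\to0$. Thus the two special cases follow from the general formula.

The function $G$ is increasing and concave, and $G(0)=0$. Hence $G(\alpha\theta)\le\alpha G(\theta)$ for $\alpha\ge1$, and the reverse holds for $\alpha\le1$. Also $x^2/2\le I(x)\le x^2$, so taking $x=\min(1,\sqrt\theta)$ gives $G(\theta)\ge\min(\sigma,1)\sqrt\theta$.

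Put $\theta=\ell/k$. Since $D=o(k)$, we have $\ell/D\to\infty$. The quantity $D\log(k/D)$ is both $o(k)$ and at most $2\ell$. Therefore
$$D\log(k/D)+\sqrt\ell=o(\sqrt{k\ell})=o(kG(\theta)).\tag{5}$$

*Upper bound.* Let $\Lambda=e^D(ek/D)^{D/2}$. By Lemma 3(a) and the Hahn–Banach theorem, some $c$ with $|c(a)|\le2^{-k}\Lambda$ represents $\psi$. For $\rho\in(0,1]$ we have $\Phi(u)\le2|u|^{1+\rho}$. Theorem 1 and Lemma 2 give
$$R_n\le\frac\tau n+2\Lambda^{1+\rho}\tau^{-\rho}\big(e^{\rho\kappa}\cosh\rho\sigma\big)^k .$$
Take $\tau=n\varepsilon/2$, and let $\theta'=k^{-1}\log(4\Lambda/\varepsilon)=(1+o(1))\theta$. Then $R_n\le\varepsilon$ as soon as
$$\frac{\log n}k\ge\kappa+\theta'+\frac{\theta'+\log\cosh\rho\sigma}\rho .$$
Choose $\rho$ with $\tanh\rho\sigma=x_{\theta'}$. Since $I(\tanh y)=y\tanh y-\log\cosh y$, the right side equals $\kappa+G(\theta')$ in both cases above. Finally, $G(\theta')=(1+o(1))G(\theta)$.

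*Lower bound.* Mix three designs with equal probabilities. In the first, all $L_t=1$. In the second, all $L_t=-1$. In the third, the $L_t$ are independent fair signs. In each, $A_t=L_t$ with probability $\delta$. With $M=\sum_tA_tL_t$,
$$\Pi=2^{-k}e^{-\kappa k-\sigma M}.\tag{6}$$

Fix $\alpha\in(0,1)$, and let $x=x_{\alpha\theta}$. Then $x\le1-2\delta$ and $x^2\le2\ell/k$. Let $q$ be the probability that a sum of $k$ fair signs is at least $xk$.

Tilt the signs to have mean $x$. By the Berry–Esseen theorem, their sum then lies in $[xk,xk+\sqrt k]$ with probability bounded away from zero. On that event, the density of the fair law relative to the tilted law is at least $\exp(-kI(x)-\sqrt k\operatorname{artanh}x)$. Hence
$$\log q\ge-kI(x)-O(\sqrt\ell)\ge-\alpha\ell-O(\sqrt\ell).\tag{7}$$

Define
$$E=\{M\ge xk\},\qquad v(a)=7\varepsilon\Big(\frac1k\sum_ta_t\Big)^D,\qquad h=\frac{v(A)\mathbf 1_E}{P^A(E)} .$$
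Then $\mu_h=v\in\mathcal M$. We check that $|h|\le1$ for large $k$. If $|\sum_ta_t|\ge xk$, one of the first two designs gives $P^a(E)\ge1/3\ge|v(a)|$. For every $a$, the third design gives $P^a(E)\ge q/3$. So in the remaining case it suffices that $21\varepsilon x^D\le q$. This follows from (7), because
$$\log\frac1{\varepsilon x^D}\ge\ell-\frac D2\log\frac{2\ell}D=(1-o(1))\ell .$$

By (1) and (6),
$$\mathrm Eh^2\le\sum_a2^{-k}e^{-\kappa k-\sigma xk}\frac{v(a)^2}{P^a(E)}\le\frac{147\,\varepsilon^2}{q}\,e^{-\kappa k-\sigma xk}.$$
Lemma 1 gives $R_n\ge7\varepsilon/6$ whenever $n\,\mathrm Eh^2\le1$. With (7), this yields
$$\begin{aligned}\log n^*(\varepsilon)-\kappa k&\ge k(\sigma x-I(x))+2\log(1/\varepsilon)-O(\sqrt\ell)\\&\ge kG(\alpha\theta)-D\log(k/D)-O(\sqrt\ell).\end{aligned}$$
By (5), this is at least $(\alpha-o(1))kG(\theta)$. Let $\alpha\uparrow1$. ∎

## C Proof of Theorem 3

*Lower bound.* Let $u=2\beta k+B\sqrt{mk}$ and $E=\{\log(1/\Pi)\ge F(A)-u\}$. Lemma 4 gives $P^a(E)\ge1/2$ for every $a$. By (1), $P(E)\le Ze^u\le Ze^\Delta/2$.

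Let $\mu_0,\mu_1$ be the two given functions, and let $\bar\mu$ be their average. Put
$$h_j=\bar\mu(A)+\big(\mu_j(A)-\bar\mu(A)\big)\frac{\mathbf 1_E}{P^A(E)} .$$
Then $\mu_{h_j}=\mu_j$. Moreover $|h_j|\le2(|\bar\mu|+|\mu_j-\bar\mu|)=2\max(|\mu_0|,|\mu_1|)\le1$.

The two laws with binary outcomes agree outside $E$. So the laws of the samples are within total variation $nP(E)\le1/2$. By inequality (10) below, the risk under one of them is at least $5\varepsilon/4$.

*Upper bound.* Put $\eta=e^{-C_1m\ell}$, so that $\tau=n\eta^4/(1+d)$. Constants in $O(\cdot)$ depend only on $\delta$ and $K$. We choose $C_1$ large, and then $C$. Note that $D+\log k=O(\ell)$, because $1\le D\le k/2$.

**Step 1: a good numerator exists.** Round each $f_t$ in A.2 down to a multiple of $1/k$. The sum of the rounded functions is within $\beta k+1$ of $F$. So the resulting $\tilde g\in\mathcal G_m$ satisfies $\tilde g\le e^{2\beta k+2}g^*$. By Lemma 4, with $P^{\tilde g}$-probability at least $1-\eta$,
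$$\frac{\tilde g(A)}\Pi\le\frac1Z\exp\Big(4\beta k+2+B\sqrt{mk\log(1/\eta)}\Big)\le\frac\tau4 .$$
The last inequality uses $n\ge(1+d)e^\Delta/Z$ and $m\ell\le m\sqrt{k\ell}$.

**Step 2: the estimated policy.** By A.3 and Markov's inequality, $\tau\,\mathrm{hel}^2(P,\hat P)\le\eta^2$ with probability at least $1-\eta$. Condition on such a $\hat\pi$. Write $w_g=\min\{g(A)/\hat\Pi,\tau\}$. Lemma 5 gives
$$\|w_gP-w_g\hat P\|_1\le3\eta\ \text{ for all }g,\qquad \mathrm E_{\hat P}w_{\tilde g}\ge1-2\eta .\tag{8}$$
Since $w_g\hat P\le P^g$ as measures, we also have $\mathrm Ew_g\le1+3\eta$.

**Step 3: uniform concentration.** We have $\log|\mathcal G_m|\le k2^{m+1}\log(1+kB)$. By A.1, $\mathcal M$ has an $\eta$-net in the supremum norm whose log-size is $(ek/D)^D\,O(\log(1/\eta))$. For large $C_1$, both quantities are at most $1/\eta$.

Let $f=1$ or $f=(Y-\mu'(A))^2$. The variable $w_gf$ is bounded by $4\tau$ and has second moment $O(\tau)$. By Bernstein's inequality, its sample mean deviates by more than $\eta$ with probability at most $2\exp(-\Omega(n\eta^2/\tau))\le2\exp(-\Omega(\eta^{-2}))$.

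Take a union bound over $\mathcal G_m$ and the net, and apply (8). With probability at least $1-\eta$,
$$\Big|\frac1n\sum_iw_i(g)f_i-\mathrm E_{\hat P}[w_gf]\Big|=O(\eta)\tag{9}$$
for all $g\in\mathcal G_m$ and all $\mu'$ in the net. The average weight is then at most $1+O(\eta)$, so (9) extends to all $\mu'\in\mathcal M$.

**Step 4: the fit.** The algorithm maximizes the average weight. So (8) and (9) give $\mathrm E_{\hat P}w_{\hat g}\ge1-O(\eta)$. As $w_{\hat g}\hat P\le P^{\hat g}$, this means $\|w_{\hat g}\hat P-P^{\hat g}\|_1=O(\eta)$.

By (9), the average weighted loss of each $\mu'\in\mathcal M$ is therefore within $O(\eta)$ of
$$\mathrm E_{P^{\hat g}}(Y-\mu(A))^2+\sum_a\hat g(a)\big(\mu'(a)-\mu(a)\big)^2 .$$
Comparing $\hat\mu$ with $\mu$ gives $\sum_a\hat g(a)(\hat\mu(a)-\mu(a))^2=O(\eta)$.

Flipping one treatment changes $\log\hat g$ by at most $(m+1)B$. Write $\hat\mu=\phi\circ\hat v$ and $\mu=\phi\circ v$, and apply Lemma 3(b) to $\hat v-v$. With A.1 and the Cauchy–Schwarz inequality, we get $\|\hat\mu-\mu\|_\infty\le e^{O(m\ell)}\sqrt\eta$.

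The failure events have total probability at most $2\eta$, and the error is always at most $2$. So the expected error is at most $\varepsilon$ for large $C_1$. ∎

## D Proof of Theorem 4

Define $p(l,a)=q(l)\pi(a\mid l)$ and $w(l,a)=\log(g(a)/\pi(a\mid l))$, and let $\nu_s\propto pe^{sw}$. The *type* $\nu$ of a trajectory is the empirical distribution of its pairs $(L_t,A_t)$. Its untruncated weight is $e^{k\langle\nu,w\rangle}$. For all $\nu$ and $s$,
$$\mathrm{KL}(\nu\|p)=\mathrm{KL}(\nu\|\nu_s)+\mathrm{KL}(\nu_s\|p)+s\langle\nu-\nu_s,w\rangle.\tag{$*$}$$

We have $\nu_1=q\otimes g$, so (4) gives $\mathrm{KL}(\nu_1\|p)>R$. Fix $s_0\in(0,1)$ with $\mathrm{KL}(\nu_{s_0}\|p)>R$. Under $\nu_s$, the law of $a$ given $l$ is proportional to $\pi(a\mid l)^{1-s}g(a)^s$, which depends on $l$ when $s<1$. By compactness, the curve $\{\nu_s:0\le s\le s_0\}$ has $\ell_1$-distance at least $2b>0$ from the product distributions.

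Let $E$ be the event that the type is within $b$ of a product distribution. Under $P^a$, the expected type is a product distribution, and each coordinate of the type has variance $O(1/k)$. So $P^a(E)\ge1/2$ for all $a$ once $k$ is large. Set $Y=\mathbf 1_E/(2P^A(E))$. Then $\mu\equiv1/2$.

There are $k^{O(1)}$ types, and type $\nu$ has probability between $k^{-O(1)}e^{-k\mathrm{KL}(\nu\|p)}$ and $e^{-k\mathrm{KL}(\nu\|p)}$. Let $N_\nu$ count the subjects of type $\nu$. By the Markov and Chernoff inequalities, with probability tending to one all types satisfy
$$N_\nu\le k^{O(1)}ne^{-k\mathrm{KL}(\nu\|p)},\qquad\text{and}\qquad N_\nu\ge\tfrac12\mathrm EN_\nu\ \text{ if }\ \mathrm EN_\nu\ge k .$$

Consider an observed type $\nu$ in $E$. Then $\mathrm{KL}(\nu\|p)\le R+o(1)\le\mathrm{KL}(\nu_{s_0}\|p)$, and $(*)$ gives $\langle\nu,w\rangle\le\langle\nu_{s_0},w\rangle$. Let $s\in[0,s_0]$ be the least value with $\langle\nu_s,w\rangle\ge\langle\nu,w\rangle$. For this $s$ the last term of $(*)$ vanishes. Pinsker's inequality gives
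$$\mathrm{KL}(\nu_s\|p)\le\mathrm{KL}(\nu\|p)-b^2/2 .$$

Choose a type $\nu'$ within $O(1/k)$ of $\nu_s$. The bounds on the counts give $N_{\nu'}\ge e^{kb^2/3}N_\nu$ for large $k$. The weight of $\nu'$ is at least a constant times the weight of $\nu$, and this remains true after truncation at any level. Summing over $\nu$, the subjects in $E$ carry a fraction $e^{-\Omega(k)}$ of the total weight.

Normalize the weights to sum to one. The constant $0$ then has weighted loss $o(1)$, and hence so does $\hat\mu$. Since $Y=0$ outside $E$, some observed sequence $a$ has $\hat\mu(a)=o(1)$. ∎

## E Proof of Theorem 5

*Upper bound.* Fix a target sequence $b$, and let $\chi(a)=\sum_{|S|\le D}\prod_{j\in S}a_jb_j$. Then $|\chi|\le\Lambda:=(k+1)^D$, and $2^{-k}\sum_a\chi(a)v(a)=v(b)$ for every $v$ of degree at most $D$.

Let $W_{i,t}$ be $2^{-k}$ divided by the product of the propensities in the window ending at $t$. With $\tau=n_0^{1-\gamma/2}$, form the matrix
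$$U_{i,t}=Y_{i,t}\,\chi(A_{i,t-k+1:t})\min\{W_{i,t},\tau\}.$$
Condition on the history before the window. By (1), Lemma 2 and Markov's inequality, the bias of $U_{i,t}$ for $\mathbf T^\star(i,t,b)$ is at most
$$\Lambda\tau^{-\rho}\exp\big(k\rho\kappa+k\rho^2\sigma^2/2\big)=n_0^{-\Omega(1)},$$
where $\rho=\gamma\kappa/(2\sigma^2)$. Also $|U_{i,t}|\le\Lambda\tau$, and its conditional second moment is at most $\Lambda^2\tau$.

Within each residue class of $t$ modulo $k$, order the entries by subject and then by time. The conditionally centered entries are martingale differences. Let $n_1=\max(N,T)$. The matrix Freedman inequality [21] says that an $N\times T$ martingale with increments of norm at most $J$, and with both predictable variations of norm at most $s^2$, exceeds $u$ in operator norm with probability at most $(N+T)\exp\big(-\frac{u^2/2}{s^2+Ju/3}\big)$.

Apply it to each class with $J=2\Lambda\tau$ and $s^2=\Lambda^2\tau n_1$. With probability $1-o(1)$,
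$$\frac{\|U-\mathbf T^\star(\cdot,\cdot,b)\|_{\rm op}}{\sqrt{NT}}\le n_0^{-\Omega(1)}+O\big(k\Lambda\sqrt{\tau/n_0}\,\log n_1\big)=o(1).$$
The slice $\mathbf T^\star(\cdot,\cdot,b)$ has rank at most $r$. So the best rank-$r$ approximation of $U$ has Frobenius error at most $2\sqrt{2r}$ times the operator norm error. Clip its entries to $[-1,1]$. All bounds are uniform in $b$, and there are $2^k=n_0^{O(1)}$ slices.

*Lower bound.* Run the coin design for every subject. Let $E_{i,t}$ be the event that $\sum_sA_{i,s}L_{i,s}\ge0$ over the window ending at $t$. Under every fixed treatment sequence it has the same probability $q\ge1/2$. Under the policy it has probability at most $e^{-\kappa k}$, by (1) and (6).

Suppose $T\le N$. Draw independent fair signs $\zeta_i$. Given these, the covariates and the treatments, let the $Y_{i,t}$ be independent signs with means $\zeta_iA_{i,t}\mathbf 1_{E_{i,t}}/(2q)$. Then $\mathbf T^\star(i,t,a)=\zeta_ia_k/2$, which has rank one and degree one.

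With probability at least $1-Te^{-\kappa k}\ge1-n_0^{-\gamma}$, no event $E_{i,t}$ occurs for subject $i$. In that case the posterior of $\zeta_i$ is uniform, and each of its entries has posterior squared error at least $1/4$. If $N<T$, use one sign for each period instead. ∎

## F Additional Lemmata

We use Le Cam's two-point inequality. If two laws of the sample are at total variation distance $\mathrm{TV}$ and their parameters are at distance $s$, then every estimator satisfies
$$\max\ \mathrm E[\text{error}]\ge\tfrac s2(1-\mathrm{TV}).\tag{10}$$

**Lemma 1.** *Let $\mathcal M$ be linear. Suppose that for some design in $\mathcal Q$ there is an $h$ with $|h|\le1$, $\mathrm Eh^2\le1/n$ and $\mu_h\in\mathcal M$. Then $R_n\ge|\psi(\mu_h)|/6$.*

*Proof.* Compare binary outcomes with means $h$ and $0$. The likelihood ratio of one subject is $1+Yh$. So the $\chi^2$-divergence of the samples is $(1+\mathrm Eh^2)^n-1\le e-1$. Hence $\mathrm{TV}\le\frac12\sqrt{e-1}<2/3$, and (10) applies. ∎

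**Lemma 2.** *Let $W=2^{-k}/\Pi$, and let $g$ be uniform. For every design and $\rho>0$,*
$$\mathrm EW^{1+\rho}=\mathrm E_{P^g}W^\rho\le(e^{\rho\kappa}\cosh\rho\sigma)^k .$$

*Proof.* The equality is (1). Under $P^g$, the treatment $A_t$ is a fair sign given $H_t$. With $p=\pi_t(1\mid H_t)$, the $t$-th factor of $W^\rho$ has conditional mean $\frac12(2p)^{-\rho}+\frac12(2-2p)^{-\rho}$. This is convex in $p$ and symmetric about $1/2$. So it is largest at $p=\delta$, where it equals $e^{\rho\kappa}\cosh\rho\sigma$. Iterate from $t=k$ down to $1$. ∎

**Lemma 3.** *Let $v$ have degree at most $D$, where $1\le D\le k$.*

*(a) $\|v\|_\infty\le e^D(ek/D)^{D/2}\,2^{-k}\sum_a|v(a)|$.*

*(b) If flipping one coordinate changes $\log g$ by at most $b$, then $\|v\|_\infty\le\big((1+e^b)ek/D\big)^D\sum_ag(a)|v(a)|$.*

*Proof.* There are at most $(ek/D)^D$ sets $S$ with $|S|\le D$. So the Cauchy–Schwarz inequality gives $\|v\|_\infty\le(ek/D)^{D/2}\|v\|_2$ under the uniform measure. Part (a) follows from the hypercontractive bound $\|v\|_2\le e^D\|v\|_1$ [20, Theorem 9.22].

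For (b), let $a^R$ be $a$ with the coordinates in $R$ flipped, and put $\partial_Sv(a)=\sum_{R\subseteq S}(-1)^{|S\setminus R|}v(a^R)$. Möbius inversion gives $v(a^R)=\sum_{S\subseteq R}\partial_Sv(a)$, and $\partial_Sv=0$ when $|S|>D$. So for every $a$,
$$\|v\|_\infty\le\sum_{|S|\le D}\sum_{R\subseteq S}|v(a^R)| .$$
Average over $a\sim g$, and use $g(a)\le e^{b|R|}g(a^R)$. ∎

**Lemma 4.** *Under A.2, for every $a$, every $u>0$ and either sign,*
$$P^a\big(\pm(\log(1/\Pi)-F(a))>2\beta k+u\big)\le\exp\Big(-\frac{2u^2}{mkB^2}\Big).$$

*Proof.* Let $\xi_t=\lambda_t-\mathrm E^a[\lambda_t\mid H_{t-m}]$. By A.2, $\sum_t\xi_t$ is within $2\beta k$ of $\log(1/\Pi)-F(a)$. Under $P^a$, $\lambda_t$ is a function of $H_t$. So within each residue class modulo $m$, the $\xi_t$ are martingale differences, each with conditional range of length at most $B$. Hölder's inequality across the $m$ classes and Hoeffding's lemma give $\mathrm E^a\exp(s\sum_t\xi_t)\le\exp(s^2mkB^2/8)$ for all real $s$. The Chernoff bound completes the proof. ∎

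**Lemma 5.** *Let $w=\min\{g(A)/\hat\Pi,\tau\}$ and $\zeta^2=\tau\,\mathrm{hel}^2(P,\hat P)$. Then $w\hat P\le P^g$, and*
$$\|wP-w\hat P\|_1\le\zeta^2+2\zeta,\qquad 1-\mathrm E_{\hat P}w\le P^g\big(g(A)/\Pi>\tau/4\big)+\zeta^2 .$$

*Proof.* Let $p,\hat p,p^g$ be densities with respect to a common measure. The law $P^g$ does not depend on the policy. So (1), applied to $\hat P$, gives $w\hat p=\min(p^g,\tau\hat p)$. This proves the first claim and shows that $\mathrm E_{\hat P}w^2\le\tau$. By the Cauchy–Schwarz inequality,
$$\int w|p-\hat p|\le\int w(\sqrt p-\sqrt{\hat p})^2+2\int w\sqrt{\hat p}\,\big|\sqrt p-\sqrt{\hat p}\big|\le\zeta^2+2\zeta .$$

Finally, $1-\mathrm E_{\hat P}w\le P^g(p^g>\tau\hat p)$. On this event, either $p^g>\tau p/4$, or both $p^g\le\tau p/4$ and $\hat p<p/4$. In the second case $p^g\le\tau(\sqrt p-\sqrt{\hat p})^2$, so that case has $P^g$-probability at most $\zeta^2$. ∎
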